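# Hidden drifts between arbitrary densities for the Gaussian-kernel NOUGAT change-point detector

Claude

*Autonomous unpublished manuscript*

## Abstract

NOUGAT is an online change-point detector that fits a kernel model of the density ratio on two sliding windows. This paper asks where the distribution of the data can be moved without the detector reacting. We consider independent observations, a Gaussian kernel, any positive regularization, and either a fixed dictionary of at least two elements or the whole kernel space. We prove that every density can then be reached from every other one. For windows of equal length $N$, the transition lasts a number of windows independent of $N$, and the population statistic is exactly zero throughout. As $N$ grows with a fixed stable step size, any threshold with vanishing false alarm probability has vanishing probability of detecting the transition. For windows of comparable lengths, the data can also cycle between the two densities so that, after one period and with high probability, no alarm occurs for a time exponential in $N$. These drifts depend on the parameters of the detector, and the constants are not explicit. We also show that a modified statistic with the same cost detects the transitions for large $N$, provided the step size is small enough and the two feature means differ.

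## 1. Introduction

An online change-point detector is useful both for the alarms it raises and for what can be concluded when it raises none. In fraud detection or network monitoring, an operator who has seen no alarm would like to infer that the data are still distributed roughly as before. The usual performance measures do not address this inference, since they concern either a stationary stream or a single abrupt change.

Non-parametric detectors commonly compare a test window with a reference window. One family uses a distance between the two samples in a feature space [1, 2, 3, 4]. A second family estimates the ratio of their densities [5]. The NOUGAT algorithm, studied by Ferrari, Richard, Bourrier and Bouchikhi [6], belongs to the second family. It tracks the density ratio minus one with a gradient step per sample, and averages this estimate over the test window. Under the null hypothesis the resulting statistic is approximately centered and Gaussian, which is convenient for setting a threshold.

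For a distance, the triangle inequality gives a meaning to the absence of alarms. If consecutive windows of length $N$ differ by no more than the noise level $N^{-1/2}$, then a change of order one takes at least about $\sqrt N$ windows. The NOUGAT statistic is not a distance, and it vanishes on many pairs of distinct distributions. This alone does not make the absence of alarms uninformative. A difference of sample means also vanishes on many pairs, yet it protects one quantity, the mean, against fast changes. It is therefore natural to ask which quantity NOUGAT protects.

We show that there is none. Our results hold for independent observations, a Gaussian kernel and a positive regularization parameter, with either a fixed dictionary of at least two elements or no dictionary at all. They also hold for finite banks of detectors with distinct bandwidths and fixed dictionaries of at least three elements. Let $p_0$ and $p_1$ be any two densities. After formulating the problem (Section 2), we prove the following (Section 3).

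1. For equal windows, there is a transition from $p_0$ to $p_1$ that lasts a fixed number of windows and along which the population statistic is identically zero. For a fixed stable step size, the statistic of the online algorithm stays of order $N^{-1/2}$, as under the null hypothesis (Propositions 3 and 4).
2. For comparable windows and any stable step size $\mu$, there is a periodic drift through $p_0$ and $p_1$ whose period is a constant multiple of $N+1/\mu$. From the second period on, the probability of an alarm per window is exponentially small in $N$, even if the threshold is set at the null value of the statistic (Proposition 5).

Both drifts can be kept arbitrarily close, in relative terms, to mixtures of $p_0$ and $p_1$. We then bound the duration of the transition from below and compare NOUGAT with a modified statistic (Section 4). Section 5 lists the limitations of the analysis.

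## 2. The NOUGAT algorithm under drift

In this section we recall the algorithm, define the drifts of interest, and discuss related works.

### 2.1. Problem formulation

Let $y_t\in\mathbb R^k$ be independent observations. At time $t$, the test window holds the last $N_{\rm test}$ of them, and the reference window holds the preceding $N_{\rm ref}$. We set $N=(N_{\rm ref}+N_{\rm test})/2$ and index the data by $t>-2N$, so that both windows are full at $t=0$.

Let $\kappa$ be a feature map with values in a Hilbert space $\mathcal H$. Denote by $h_t^{\rm test}$ and $h_t^{\rm ref}$ the averages of $\kappa(y_i)$ over the two windows, and by $H_t^{\rm ref}$ the average of $\kappa(y_i)\otimes\kappa(y_i)$ over the reference window. Given a step size $\mu>0$ and a regularization parameter $\nu>0$, NOUGAT starts from $\theta_0=0$ and computes

$$\theta_t=B_t\theta_{t-1}+\mu d_t,\qquad B_t=I-\mu(H_t^{\rm ref}+\nu I),\qquad d_t=h_t^{\rm test}-h_t^{\rm ref}.\tag{1}$$

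Its statistic and alarm rule are

$$g_t=\langle\theta_t,h_t^{\rm test}\rangle,\qquad\text{alarm if } |g_t+1|>\xi .\tag{2}$$

Since $g_t$ is close to zero under the null hypothesis, we take $\xi\ge1$.

We use the Gaussian kernel $\exp(-\|y-y'\|^2/2\sigma^2)$ in one of three configurations.

- **(a)** One detector with a fixed dictionary of $L\ge2$ distinct points. Here $\mathcal H=\mathbb R^L$, and $\kappa(y)$ lists the kernel values between $y$ and these points. This is the setting of the analysis in [6].
- **(b)** One detector without a dictionary. Here $\mathcal H$ is the reproducing kernel Hilbert space, and $\kappa(y)$ is the kernel centered at $y$.
- **(c)** A bank of $m$ detectors of type (a), with pairwise distinct bandwidths and at least three dictionary points each. They share the windows and the step size, and each has its own $\nu>0$. Statements about $g_t$ apply to every detector of the bank, on the same stream.

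We set $m=1$ in (a) and (b). For $v\in\mathcal H$, write $v(y)=\langle v,\kappa(y)\rangle$. These functions are real analytic, tend to zero at infinity, and vanish identically only if $v=0$. The constant $K=\sup_y\|\kappa(y)\|^2$ is finite. Finally, $\kappa$ is one-to-one on some line. In (b) any line will do. Otherwise take the line through two dictionary points, on which the ratio of the two corresponding features is strictly monotone.

### 2.2. Population statistic

For an integrable function or a finite signed measure $q$, let $h(q)=\int\kappa\,q$ and $H(q)=\int(\kappa\otimes\kappa)\,q$. For a density $p$, define

$$R_p=(H(p)+\nu I)^{-1},\qquad f_p=R_ph(p),\qquad \alpha_p(\psi)=\int f_p(y)\,\psi(y)\,dy.$$

Suppose that the reference and test windows have average densities $p$ and $q$. Replacing the averages in (1) by their expectations, and $\theta_t$ by the fixed point, gives the population statistic

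$$G(p,q)=\langle h(q-p),R_ph(q)\rangle=\alpha_p(q-p)+\langle h(q-p),R_ph(q-p)\rangle.\tag{3}$$

For a bank, $G$ and $\alpha$ take values in $\mathbb R^m$.

A *drift* is a smooth curve $s\mapsto q_s$ of probability densities lying in a finite-dimensional space of functions. For equal windows, we measure $s$ in windows and write $\bar q_s=\int_{s-1}^s q_r\,dr$. A drift is a *transition of duration $n$* from $p_0$ to $p_1$ if $q_s=p_0$ for $s\le0$ and $q_s=p_1$ for $s\ge n$. It is *silent* if

$$G(\bar q_{s-1},\bar q_s)=0\qquad\text{for all }s\in\mathbb R.\tag{4}$$

Let $p_w=(1-w)p_0+wp_1$. For $0<\eta<1$, all our drifts will lie in the convex set

$$\mathcal P_\eta=\{\text{densities }p:\ |p-p_w|\le\eta\,p_w\ \text{ for some }w\in[0,1]\}.$$

### 2.3. Related works

The analysis in [6] models the mean and variance of $g_t$ with no change or with one abrupt change. The closest work on hidden drifts is that of Hinder, Vaquet and Hammer [7]. They distinguish two kinds of attack. The first uses distributions that the statistic cannot tell apart. The second uses drifts for which the compared windows have equal averages. For two sliding windows compared by a metric, they prove that the hidden drifts are exactly those that are periodic with period one window. Such drifts never carry a stationary stream to a different stationary stream. In our construction the window averages move, and the endpoints are arbitrary, including pairs for which NOUGAT easily detects an abrupt change.

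Gradual poisoning of anomaly detectors is studied in [8, 9], where the attacker accumulates displacements that the acceptance region tolerates. Condition (4) allows no tolerance. In this respect it resembles the undetectable attacks on linear control systems in [10].

Our geometric tools are classical. The link between conserved quantities and accessibility under a differential constraint goes back to Carathéodory [11]. We use the Chow–Rashevskii theorem and regular points of endpoint maps [12]. Section 3.2.2 follows the idea of the transverse push-off in contact geometry [13]. Cycles of two-sample comparisons are also familiar from rank tests and non-transitive dice [14]. What we add is the proof that the NOUGAT constraint is non-integrable at every density, the exact solution of the sliding-window equation (4), and the consequences for the recursion (1).

## 3. Theoretical analysis

We first study the linear part $\alpha$ of (3). We then construct the drifts, and finally analyze the online algorithm along them. No independence between $\theta_{t-1}$ and the windows is assumed.

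### 3.1. Non-integrability of the constraint

Fix two densities $p$ and $\pi$. We perturb $p$ in the space

$$\Psi_\pi=\Big\{b\pi:\ b\text{ bounded and measurable},\ \int b\pi=0\Big\}.$$

Write $f=f_p$ and $R=R_p$. The derivative of $f_p$ in the direction $\psi$ is $R(h(\psi)-h(f\psi))$. The exterior derivative of $\alpha$ is therefore

$$\Omega_p(\psi,\chi)=\partial_\psi\alpha_p(\chi)-\partial_\chi\alpha_p(\psi)=\langle h(\psi),Rh(f\chi)\rangle-\langle h(f\psi),Rh(\chi)\rangle.\tag{5}$$

We shall establish two properties:

- **(C1)** The map $\alpha_p:\Psi_\pi\to\mathbb R^m$ is onto.
- **(C2)** The vectors $\Omega_p(\psi,\chi)$, with $\psi,\chi\in\mathcal N:=\Psi_\pi\cap\ker\alpha_p$, span $\mathbb R^m$.

Both rest on the following observation.

$(*)$ *On a finite-dimensional space of bounded real analytic functions, every linear functional has the form $u\mapsto\int ub\pi$ with $b$ bounded.*

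Indeed, if this failed, some nonzero $u$ in the space would vanish $\pi$-almost everywhere. It would then vanish on a set of positive Lebesgue measure, which analyticity forbids.

Consider configurations (a) and (b). The kernel is positive, so $h(p)\neq0$ and $f\ne0$. Since $f$ tends to zero at infinity, it is not constant. Then $(*)$ gives (C1).

Suppose that (C2) fails, so that $\Omega_p$ vanishes on $\mathcal N\times\mathcal N$. Formula (5) makes sense for finite signed measures, and

$$\Omega_p(\psi,\chi)=\int u_\chi\,\psi,\qquad u_\chi(y)=[Rh(f\chi)](y)-f(y)\,[Rh(\chi)](y).$$

The function $u_\chi$ is bounded and analytic. By $(*)$, if $\Omega_p(\cdot,\chi)$ vanishes on $\mathcal N$, then $u_\chi\in\operatorname{span}(1,f)$.

Take a line on which $\kappa$ is one-to-one. As $f$ tends to zero at both ends, the line contains points $y\ne y'$ with $f(y)=f(y')=:a$. Let $\chi_0=\delta_y-\delta_{y'}$, which annihilates $1$ and $f$. For every $\chi\in\mathcal N$ we have $u_\chi\in\operatorname{span}(1,f)$, and hence $\Omega_p(\chi_0,\chi)=0$. By antisymmetry, $\Omega_p(\cdot,\chi_0)$ vanishes on $\mathcal N$, so $u_{\chi_0}\in\operatorname{span}(1,f)$. On the other hand,

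$$u_{\chi_0}=(a-f)\,v,\qquad v=R(\kappa(y)-\kappa(y'))\neq0 .$$

An element of $\operatorname{span}(1,f)$ that vanishes at $y$ is a multiple of $a-f$. By analyticity, the function $v(\cdot)$ is then constant. It tends to zero at infinity, so $v=0$, a contradiction.

Configuration (c) is treated in Appendix A. We obtain the following proposition.

**Proposition 1.** *In configurations (a), (b) and (c), properties (C1) and (C2) hold for all densities $p$ and $\pi$.*

### 3.2. Construction of the drifts

We first assume that $\min(p_0,p_1)$ has positive integral, and take $\pi$ proportional to it. The general case will follow by passing through $p_{1/2}$, which overlaps both $p_0$ and $p_1$.

#### 3.2.1. A control system

At each $p_w$, finitely many perturbations suffice to realize (C1) and (C2). These rank conditions are open, and they persist when more perturbations are added. By compactness of $[0,1]$, we can choose $\psi_1,\dots,\psi_D\in\Psi_\pi$ that realize them for all $w\in[0,1]$. Set

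$$p[x]=p_w+\sum_{l=1}^D z_l\psi_l,\qquad x=(w,z)\in\mathbb R\times\mathbb R^D,$$

and let $x_0=(0,0)$ and $x_1=(1,0)$. Let $\mathcal U$ be the product of an open interval containing $[0,1]$ and an open ball centered at $z=0$. We choose it small enough that:

- $S(x,x')=G(p[x],p[x'])$ is smooth on $\mathcal U\times\mathcal U$;
- (C1) and (C2) hold throughout $\mathcal U$, using only the directions $z$;
- $p[x]\in\mathcal P_\eta$ whenever $x\in\mathcal U$ and $w\in[0,1]$.

In these coordinates, $\alpha_x=\partial_{x'}S(x,x')|_{x'=x}$. Let $Y_x:\mathbb R^m\to\{0\}\times\mathbb R^D$ be the pseudo-inverse of its restriction to the directions $z$, and let $\Pi_x=I-Y_x\alpha_x$. Consider the control system

$$\dot a=\Pi_a\,u(\tau),\qquad a(0)=x_0.\tag{6}$$

Its solutions satisfy $\alpha_a(\dot a)=0$, and the $w$-component of $\dot a$ equals that of $u$.

Let $e_0,\dots,e_D$ be the canonical basis, and let $X_l=\Pi e_l$. The fields $X_1,\dots,X_D$ are tangent to the slices $\{w=\text{const}\}$ and span the kernel of $\alpha$ in each slice. Moreover, $\alpha([X_l,X_{l'}])=-\Omega(X_l,X_{l'})$. By (C2), these fields and their brackets span the tangent spaces of each slice. The Chow–Rashevskii theorem [12] states that, under this condition, any two points of a connected manifold are joined by finitely many forward or backward flows of the fields. We apply it to each slice.

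The flow of $X_0$ increases $w$ at unit speed. Started at $(w,0)$, it stays in $\mathcal U$ for a time bounded below uniformly in $w\in[0,1]$. By alternating this flow with returns to $z=0$ inside a slice, we go from $x_0$ to $x_1$ with $w$ nondecreasing.

Any succession of flows of $X_{l_1},\dots,X_{l_J}$ for times $s_1,\dots,s_J$ is produced by a smooth control that is linear in these times. It suffices to take $u(\tau)=\sum_j s_j\rho(\tau-j)e_{l_j}$, where $\rho\ge0$ is smooth, has integral one, and has compact support in $(0,1)$.

We also need freedom to correct errors. The slice $\{w=1\}$ is covered by the images of countably many smooth maps, each sending flow times $(s_1,\dots,s_J)$ to the point reached from $x_1$. By Sard's theorem, one of them has a surjective derivative at some $s^*$. Follow these flows by the same flows in reverse order, with times frozen at $-s^*$. Restricting $s$ to a suitable affine subspace through $s^*$ gives a family of controls indexed by $\ell\in\mathbb R^D$. For $\ell=0$ the trajectory is a loop at $x_1$, and the derivative of its final $z$-component with respect to $\ell$ is the identity.

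Append this family twice to the path from $x_0$ to $x_1$, with parameters $\lambda=(\ell_1,\ell_2)$ and a pause of length $\Delta$ between the two copies. We obtain smooth controls $u_\lambda$, supported in a fixed compact subset of an interval $(0,T)$. For $\lambda$ near zero, write the solution of (6) as $a_\lambda=(w,z_\lambda)$, extended by constants outside $[0,T]$. The function $w(\tau)$ is nondecreasing from $0$ to $1$ and does not depend on $\lambda$. Define

$$F(\lambda)=\Big(z_\lambda(T),\ \int_0^Tz_\lambda(\tau)\,d\tau\Big).\tag{7}$$

Then $z_0(T)=0$, and

$$F'(0)=\begin{pmatrix}J_0&I\\ \Delta I+J_1&J_2\end{pmatrix},$$

where $J_0,J_1,J_2$ do not depend on $\Delta$. We fix $\Delta$ so large that $\Delta I+J_1-J_2J_0$ is invertible. Then $F'(0)$ is invertible.

#### 3.2.2. Cycles

Let $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^m$, and perturb (6) into

$$\dot a=\Pi_au_\lambda(\tau)-\beta\,Y_a\mathbf 1 .$$

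This leaves $w(\tau)$ unchanged and gives $\alpha_a(\dot a)=-\beta\mathbf 1$. The map $\lambda\mapsto z_\lambda(T)$ has a surjective derivative at zero. By the implicit function theorem, for each small $\beta$ of either sign there is a $\lambda$ for which the perturbed solution ends at $x_1$.

Fix a small $\beta>0$. Follow the arc for $\beta$ from $x_0$ to $x_1$, and return along the arc for $-\beta$ run backward. Both parts satisfy $\alpha_a(\dot a)=-\beta\mathbf 1$. Near their endpoints both solve $\dot a=-\beta Y_a\mathbf 1$, so they form a smooth closed curve.

If $p_0$ and $p_1$ do not overlap, join the closed curves for $(p_0,p_{1/2})$ and $(p_{1/2},p_1)$ at $p_{1/2}$. The resulting curve $\gamma$ has at most two corners. Replace it by $(1-\phi)\gamma+\phi\tilde\gamma$, where $\tilde\gamma$ is a mollification of $\gamma$, and $\phi$ is a cutoff equal to one near the corners and to zero at the visits to $p_0$ and $p_1$. The new curve lies in $\mathcal P_\eta$ by convexity. Its velocity is an average of nearby velocities of $\gamma$, up to an error that vanishes with the width of the mollifier. Hence $\alpha$ remains negative along it. Rescaling time gives the following proposition.

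**Proposition 2.** *In configurations (a), (b) and (c), for any densities $p_0,p_1$ and any $\eta\in(0,1)$, there is a $1$-periodic drift $\gamma$ in $\mathcal P_\eta$ that passes through $p_0$ and $p_1$, and such that every component of $\alpha_{\gamma_\tau}(\dot\gamma_\tau)$ is negative for all $\tau$.*

#### 3.2.3. Silent transitions

Running a solution of (6) slowly satisfies (4) only approximately, because of the quadratic term in (3). Any fixed error would be detected by a two-sided test for large $N$. We shall therefore construct the window averages exactly, and then recover a drift that has these averages. The second component of (7) will ensure that this drift comes to rest.

Since $S(x,x)=0$ and $\alpha_xY_x=I$, the implicit function theorem gives a smooth function $\varphi$ such that

$$S\big(x,\,x+v+Y_x\varphi(x,v)\big)=0,\qquad\varphi(x,0)=0,\qquad\partial_v\varphi(x,0)=-\alpha_x .$$

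It is defined for small $v$ and for $x$ in a compact neighborhood of the trajectory $a_0$. The function $V(x,u,\epsilon)=u+\epsilon^{-1}Y_x\varphi(x,\epsilon u)$ is smooth up to $\epsilon=0$. It satisfies $V(x,u,0)=\Pi_xu$ and $V(x,0,\epsilon)=0$.

Let $n$ be a large integer and $\epsilon=T/n$. Define

$$\bar u_\lambda(s)=\int_0^1\!\!\int_0^1u_\lambda\big(\epsilon(s-r-r')\big)\,dr\,dr',$$

which vanishes outside $[2,n-1]$ for large $n$. Set $A_\lambda(s)=x_0$ for $s\le0$, and

$$A_\lambda(s)=A_\lambda(s-1)+\epsilon V\big(A_\lambda(s-1),\bar u_\lambda(s),\epsilon\big).\tag{8}$$

Then $A_\lambda(s)$ is smooth in $(s,\lambda)$, and $S(A_\lambda(s-1),A_\lambda(s))=0$ for all $s$. The $w$-component of $A_\lambda(s)$ is $\int_{s-1}^sw(\epsilon r)\,dr$, since this function has the same initial values and the same increments. Appendix B shows that, uniformly for $s\le n+2$ and $\lambda$ near zero,

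$$A_\lambda(s)=a_\lambda(\epsilon s)+O(\epsilon),\qquad\partial_\lambda A_\lambda(s)=\partial_\lambda a_\lambda(\epsilon s)+O(\epsilon),\tag{9}$$

$$\partial_sA_\lambda(s)=A_\lambda(s)-A_\lambda(s-1)+O(\epsilon^2).\tag{10}$$

Let $Z_\lambda$ be the $z$-component of $A_\lambda$. For $r\in[-1,2]$, define the discrete counterpart of (7):

$$F_n(r,\lambda)=\Big(Z_\lambda(n+r),\ \ \epsilon\sum_{j=0}^nZ_\lambda(j+r)-\epsilon r\,Z_\lambda(n+r)\Big).$$

It has three properties.

- For $r\in[-1,1]$, we have $Z_\lambda(r)=0$ and $Z_\lambda(n+r+1)=Z_\lambda(n+r)$. Hence $F_n(r+1,\lambda)=F_n(r,\lambda)$, and $F_n$ extends to a smooth $1$-periodic function of $r$.
- By (9), $F_n(r,\cdot)=F+O(\epsilon)$ in the $C^1$ norm near $\lambda=0$, uniformly in $r$.
- By (10), $\partial_sZ_\lambda(n+r)=O(\epsilon^2)$ and $\sum_{j=0}^n\partial_sZ_\lambda(j+r)=Z_\lambda(n+r)+O(\epsilon)$ for $r\in[0,1]$. Hence $\partial_rF_n=O(\epsilon^2)$.

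For large $n$, the map $\lambda\mapsto\lambda-F'(0)^{-1}(F_n(r,\lambda)-F(0))$ is therefore a contraction of a fixed small ball. Its fixed point $\lambda(r)$ is smooth and $1$-periodic, and satisfies

$$F_n(r,\lambda(r))=F(0),\qquad\lambda(r)=O(\epsilon),\qquad\lambda'(r)=O(\epsilon^2).\tag{11}$$

Now set

$$A(s)=A_{\lambda(s)}(s),\qquad x(s)=x_0+\sum_{j\ge0}A'(s-j),\qquad q_s=p[x(s)].$$

The sum is locally finite. We check that $q$ is a silent transition.

- *Silence.* The sum telescopes after integration, so $\int_{s-1}^sx(r)\,dr=A(s)$. As $p[\cdot]$ is affine, $\bar q_s=p[A(s)]$. Since $\lambda(s)=\lambda(s-1)$, we have $S(A(s-1),A(s))=0$, which is (4).
- *Endpoints.* Clearly $x(s)=x_0$ for $s\le0$. The $w$-component of $x(s)$ telescopes to $w(\epsilon s)$, which equals $1$ for $s\ge n$. Let $Z$ be the $z$-component of $A$. The first component of the equation in (11) gives $Z(s)=0$ for $s\ge n$. The second then shows that $\sum_{j\ge0}Z(s-j)$ is constant for $s\ge n$. The derivative of this sum is the $z$-component of $x(s)$. Hence $x(s)=x_1$ for $s\ge n$.
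- *Positivity.* By (9)–(11), $A'(s)=A(s)-A(s-1)+O(\epsilon^2)$. For $s\le n$, summing gives $x(s)=A(s)+O(\epsilon)=a_0(\epsilon s)+O(\epsilon)$. Thus $x(s)\in\mathcal U$ for large $n$. Its $w$-component lies in $[0,1]$, so $q_s\in\mathcal P_\eta$.

If $p_0$ and $p_1$ do not overlap, we go to $p_{1/2}$, wait for two windows, and continue to $p_1$. This proves our main result.

**Proposition 3.** *In configurations (a), (b) and (c), for any densities $p_0,p_1$ on $\mathbb R^k$ and any $\eta\in(0,1)$, there is a silent transition of finite duration from $p_0$ to $p_1$ that stays in $\mathcal P_\eta$.*

The construction uses only the smoothness of $G$, the identity $G(p,p)=0$, and properties (C1) and (C2) at the mixtures $p_w$. It therefore applies to other two-window statistics. An example is the Mann–Whitney functional on $\mathbb R$,
$$G(p,q)=\tfrac12\iint\operatorname{sign}(y'-y)\,p(y)\,q(y')\,dy\,dy'.$$
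Here (C1) holds because the distribution function of $p_w$ is not $\pi$-almost everywhere constant. For (C2), note that $\Omega=2G$, and condition $\pi$ on each of six consecutive intervals of positive mass. On these six densities, $\Omega$ has the invertible matrix $(\operatorname{sign}(j-i))_{i,j}$. It cannot vanish on a subspace of their span of dimension at least four, and $\mathcal N$ contains such a subspace.

### 3.3. Stochastic behavior of the algorithm

We assume that $N_{\rm ref}/N_{\rm test}$ stays in a fixed compact subset of $(0,\infty)$, and that

$$0<\mu\le\bar\mu,\qquad\bar\mu\,\big(\|H(p_j)\|+\nu\big)<2\quad(j=0,1).\tag{12}$$

These are the mean stability conditions of [6] before and after the change. We take $\eta$ so small that (12) still holds with $\|H(p_j)\|$ multiplied by $1+\eta$. The positive constants $C$, $c$ and $\delta_0$ may depend on $\kappa$, $\nu$, $\bar\mu$, the drift and the bounds on the window ratio. They do not depend on $N$, on the horizon $t_{\max}$, or on $\mu$ unless $\mu$ is declared fixed.

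#### 3.3.1. Tracking error

Let $\mathcal E_\delta$ be the following event: over every interval of at most $2N$ indices in $(-2N,t_{\max}]$, the centered sums of $\kappa(y_i)$ and of $\kappa(y_i)\otimes\kappa(y_i)$ have norm at most $\delta N$. The second sum is measured in Hilbert–Schmidt norm.

Pinelis' inequality [15, Theorem 3.5] states that independent centered vectors $\zeta_i$ in a separable Hilbert space, with $\|\zeta_i\|\le b$, satisfy
$$\mathsf P\Big(\max_{j\le l}\|\zeta_1+\dots+\zeta_j\|\ge r\Big)\le2e^{-r^2/(2lb^2)}.$$
Applying it to consecutive blocks of length $2N$ gives, for any independent observations and any $\delta>0$,

$$\mathsf P(\mathcal E_\delta^c)\le C(1+t_{\max}/N)\,e^{-c\delta^2N}.\tag{13}$$

On $\mathcal E_\delta$, all window averages are within $C\delta$ of their expectations. If the observations have densities in $\mathcal P_\eta$ and $\delta\le\delta_0$, the spectrum of $\mu(H_t^{\rm ref}+\nu I)$ lies in $[\mu\nu,2-c]$. Hence $\|B_t\|\le1-c\mu$.

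For any sequence $\vartheta_t$, define the residual $r_t=d_t-(H_t^{\rm ref}+\nu I)\vartheta_t$. By (1), $\theta_t-\vartheta_t=B_t(\theta_{t-1}-\vartheta_t)+\mu r_t$. Summing a geometric series gives

$$\|\theta_t-\vartheta_t\|\le e^{-c\mu t}\|\vartheta_0\|+C\max_{1\le j\le t}\Big(\frac{\|\vartheta_j-\vartheta_{j-1}\|}{\mu}+\|r_j\|\Big).\tag{14}$$

#### 3.3.2. Behavior along a silent transition

Let $N_{\rm ref}=N_{\rm test}=N$ and $y_t\sim q_{t/N}$, with $q$ as in Proposition 3. Apply (14) to

$$\vartheta_t=R_{\bar q_{s-1}}h(\bar q_s-\bar q_{s-1}),\qquad s=t/N .$$

We have $\vartheta_0=0$. Since $q$ is Lipschitz in $L^1$, the increments are $O(1/N)$ and the residuals are $O(\delta+1/N)$ on $\mathcal E_\delta$. Moreover, $\langle\vartheta_t,h(\bar q_s)\rangle=0$ by (4). It follows that $|g_t|\le C(\delta+1/(\mu N))$ on $\mathcal E_\delta$.

For comparison, fix $\mu$ and let all observations have density $p_0$. The sequence $\hat\theta_t=(H_t^{\rm ref}+\nu I)^{-1}d_t$ has zero residuals, and its increments are $O(1/N)$ whatever the data. By (14), $\theta_N=\hat\theta_N+O(1/N)$ with probability tending to one. The law of large numbers and the central limit theorem then give

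$$\sqrt N\,g_N=\sqrt N\,\langle f_{p_0},d_N\rangle+o_{\mathsf P}(1)\ \Longrightarrow\ \mathrm{Normal}\big(0,\,2\operatorname{var}_{p_0}f_{p_0}(y)\big).\tag{15}$$

The variance is positive, because $f_{p_0}$ is analytic and not constant. Thresholds $b_N$ with $\mathsf P(g_N>b_N)\to0$ must therefore satisfy $\sqrt Nb_N\to\infty$. Taking $\delta=\min(\delta_0,b_N/2C)$ in the bound above yields the last claim of the following proposition.

**Proposition 4.** *Consider configuration (a), (b) or (c), with equal windows and condition (12). Let $y_t\sim q_{t/N}$ be independent, where $q$ is given by Proposition 3 with $\eta$ small enough. For $0<\delta\le\delta_0$,*

$$\mathsf P\Big(\max_{0\le t\le t_{\max}}|g_t|>C\Big(\delta+\frac1{\mu N}\Big)\Big)\le C\Big(1+\frac{t_{\max}}N\Big)e^{-c\delta^2N}.$$

*Now fix $\mu$, and let $N\to\infty$ with $t_{\max}=O(N)$. If $\mathsf P(g_N>b_N)\to0$ for a stationary stream with density $p_0$, then along the transition $\mathsf P(\max_{0\le t\le t_{\max}}|g_t|>b_N)\to0$.*

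This covers the rule (2) with $\xi=1+b_N$, as well as its two-sided version $|g_t|>b_N$.

#### 3.3.3. Behavior along a cycle

The windows may now have different lengths. Let $\gamma$ be given by Proposition 2, and let $y_t\sim\gamma_{t/M}$ with period $M=n(N+1/\mu)$, where $n\ge1$. The constants below do not depend on $n$. Write $\tau=t/M$. The centers of the two windows are $N$ samples apart, so

$$\mathsf Ed_t=\frac NM\big(h(\dot\gamma_\tau)+O(1/n)\big).$$

On $\mathcal E_\delta$, the averages $H_t^{\rm ref}$ and $h_t^{\rm test}$ are within $O(1/n+\delta)$ of $H(\gamma_\tau)$ and $h(\gamma_\tau)$. Split $\theta_t=\theta_t'+\theta_t''$, where both terms start from zero and solve (1), with inputs $\mathsf Ed_t$ and $d_t-\mathsf Ed_t$ respectively.

For the first term, apply (14) with $\vartheta_t=(N/M)R_{\gamma_\tau}h(\dot\gamma_\tau)$. Since $\mu M\ge n$, we obtain for $t\ge M$

$$\theta_t'=\frac NM\big(R_{\gamma_\tau}h(\dot\gamma_\tau)+O(1/n+\delta)\big).$$

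For the second term, (14) with $\vartheta_t=0$ gives $\|\theta_t''\|\le C\delta$. A better bound holds for small step sizes. Let $\Sigma_i$ be the centered partial sums of the features. Let $U_t$ be the average of $\Sigma_i$ over the test window minus its average over the reference window. Then $d_t-\mathsf Ed_t=U_t-U_{t-1}$, and $\|U_t\|\le\delta N$ on $\mathcal E_\delta$. The identity

$$\theta_t''-\mu U_t=B_t(\theta_{t-1}''-\mu U_{t-1})+\mu(B_t-I)U_{t-1}$$

and the bound $\|B_t-I\|\le C\mu$ give $\|\theta_t''\|\le C\delta\mu N$. Combining the two estimates,

$$\|\theta_t''\|\le C\delta\min(1,\mu N)\le2C\delta\,\frac{nN}M .$$

Consequently, on $\mathcal E_\delta$ and for $M\le t\le t_{\max}$,

$$g_t=\frac NM\big(\alpha_{\gamma_\tau}(\dot\gamma_\tau)+O(1/n+n\delta)\big).$$

The term $\alpha_{\gamma_\tau}(\dot\gamma_\tau)$ is bounded above by a negative constant, and $N/M\le1/n$. Taking $n$ large and $n\delta$ equal to a small constant gives the following proposition.

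**Proposition 5.** *Consider configuration (a), (b) or (c), with a bounded window ratio and condition (12). Let $\gamma$ be given by Proposition 2 with $\eta$ small enough. There is a constant $n_0$, independent of $N$ and $\mu$, with the following property. If $n\ge n_0$, $M=n(N+1/\mu)$, and $y_t\sim\gamma_{t/M}$ are independent, then*

$$\mathsf P\big(-1<g_t<0\ \text{ for all }M\le t\le t_{\max}\big)\ge1-C\Big(1+\frac{t_{\max}}N\Big)e^{-cN/n^2}.$$

*On this event, the rule (2) raises no alarm in $[M,t_{\max}]$ for any $\xi\ge1$.*

For fixed $n$ and $\mu$, the stream thus moves between $p_0$ and $p_1$ exponentially many times without an alarm. In contrast, by (15), a stationary stream with equal windows triggers the threshold $\xi=1$ at the single instant $t=N$ with probability tending to $1/2$.

## 4. Limits of the drifts and performance comparison

This section concerns a single detector with equal windows.

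### 4.1. Dictionary size and duration

The condition $L\ge2$ cannot be removed. For $L=1$, $G(p,q)$ has the sign of $h(q)-h(p)$, so a silent transition must satisfy $h(p_0)=h(p_1)$. A detector with one dictionary element therefore protects one moment of the distribution, and adding a second element destroys this protection.

The duration in Proposition 3 cannot be bounded uniformly in $\nu$. If $G(p,q)\le0$, then

$$\langle h(q),R_ph(q)\rangle\le\|h(p)\|\,\|R_ph(q)\|.$$

The spectrum of $R_p$ lies in $[a,b]$, with $a=1/(K+\nu)$ and $b=1/\nu$. The positivity of $(R_p-aI)(bI-R_p)$ gives the Kantorovich inequality $(a+b)\langle v,R_pv\rangle\ge2\sqrt{ab}\,\|v\|\,\|R_pv\|$. Therefore

$$\|h(q)\|^2\le\Big(1+\frac{K^2}{4\nu(\nu+K)}\Big)\|h(p)\|^2.$$

Applying this to $\bar q_0=p_0,\bar q_1,\dots,\bar q_{n+1}=p_1$ gives the following bound.

**Proposition 6.** *Every silent transition from $p_0$ to $p_1$ with integer duration $n$ satisfies*

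$$n+1\ge\frac{8\nu(\nu+K)}{K^2}\,\log\frac{\|h(p_1)\|}{\|h(p_0)\|}.$$

If $R_p$ were a multiple of the identity, $\|h\|$ could never increase from one window to the next along a silent drift. Unrestricted reachability is thus a consequence of the weighting by $H_t^{\rm ref}$.

### 4.2. Comparison with a modified statistic

The drifts exploit the linear term in (3). This term disappears if the average of the fitted model over the reference window is subtracted from $g_t$:

$$\tilde g_t=\langle\theta_t,h_t^{\rm test}-h_t^{\rm ref}\rangle .$$

The recursion (1) and its cost are unchanged. The resulting quadratic form is of the Fisher discriminant type used in [1].

Fix $\mu\le1/(K+\nu)$. Then $\|B_t\|\le1-\mu\nu$, so (14) holds for every data sequence. It gives $\|\theta_t-\hat\theta_t\|\le C/N$ for $t\ge N$, and hence

$$c\|d_t\|^2-CN^{-2}\le\tilde g_t\le C\|d_t\|^2+CN^{-2}.\tag{16}$$

Let $0<\varepsilon\le1/2$ and $\Lambda=\log(t_{\max}/\varepsilon)$. By (13), $\mathcal E_\delta$ has probability at least $1-\varepsilon$ for $\delta=C\sqrt{\Lambda/N}$. For a stationary stream, $\|d_t\|\le2\delta$ on this event, so $\tilde g_t\le C_1\Lambda/N$ by (16).

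Conversely, $\tilde g_t\le C_1\Lambda/N$ implies $\|d_t\|\le C\sqrt{\Lambda/N}$. Suppose that the density is $p_0$ up to a time $t_0\ge0$ and $p_1$ after $t_0+nN$. Then, on $\mathcal E_\delta$, the sum

$$\sum_{j=1}^{n+1}d_{t_0+jN}=h^{\rm test}_{t_0+(n+1)N}-h^{\rm test}_{t_0}$$

is within $2\delta$ of $h(p_1)-h(p_0)$. The triangle inequality gives the following proposition.

**Proposition 7.** *Assume independent observations, equal windows and a fixed $\mu\le1/(K+\nu)$. There are constants $C_1,C_2$, depending only on $K$, $\nu$ and $\mu$, such that the rule $\tilde g_t>C_1\Lambda/N$, applied for $N\le t\le t_{\max}$, has the following properties.*

- *Its false alarm probability is at most $\varepsilon$ for every stationary stream.*
- *Suppose that the density is $p_0$ up to $t_0\ge0$, is $p_1$ after $t_0+nN$ for an integer $n\ge0$, and is arbitrary in between. If $t_0+(n+1)N\le t_{\max}$ and*
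$$\|h(p_1)-h(p_0)\|>C_2\,(n+1)\sqrt{\Lambda/N},$$
*then an alarm occurs in $[t_0+N,\,t_0+(n+1)N]$ with probability at least $1-\varepsilon$.*

When $h(p_0)\ne h(p_1)$, hiding a transition from $\tilde g_t$ therefore takes at least of order $N^{3/2}/\sqrt\Lambda$ samples. By Proposition 4, $O(N)$ samples suffice to hide it from $g_t$.

## 5. Conclusion

We showed that the Gaussian-kernel NOUGAT statistic, with a fixed dictionary of at least two elements or with no dictionary, conserves no feature of the data distribution. With equal windows, any density can be turned into any other in finitely many windows while the population statistic stays exactly zero. A finite bank of distinct bandwidths does not prevent this. Subtracting the reference average does, whenever the two feature means differ.

The drifts are tailored to the dictionary, the bandwidth and $\nu$. We have no explicit upper bound on their duration, so the results describe long windows and do not quantify the effect at the window lengths used in [6]. The shortest silent transition, exact silence for unequal windows, and dictionaries updated online remain to be studied.

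## Appendix A. Properties (C1) and (C2) for a bank

For $b\ge0$, let $\mathcal G_b$ be the span of the functions $e^{-b\|\cdot-y\|^2}$, $y\in\mathbb R^k$. In particular, $\mathcal G_0$ consists of the constants. The sum of these spaces is direct, because exponentials of polynomials whose pairwise differences are not constant are linearly independent.

Index the quantities of detector $j$ by $j$, and let $b_j=1/(2\sigma_j^2)$. Its features span a space $\mathcal V_j\subset\mathcal G_{b_j}$ of dimension $L_j$, which contains $f_j\neq0$. Thus $1,f_1,\dots,f_m$ are linearly independent, and $(*)$ gives (C1).

The space $f_j\mathcal V_j$ lies in $\mathcal G_{2b_j}$ and also has dimension $L_j$. Let $\mathcal F$ be the sum of the constants and of all the spaces $\mathcal V_j$ and $f_j\mathcal V_j$. It is the direct sum of its components $\mathcal F\cap\mathcal G_b$. Fix $i$. By $(*)$, we may choose perturbations as follows.

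- The perturbation $\chi$ annihilates $f_i$ and every component with $b\ne b_i$. The vector $h_i(\chi)$ then ranges over a subspace of dimension $L_i-1$.
- The perturbation $\psi$ annihilates every component with $b\ne2b_i$. It also annihilates the function $f_j$ with $b_j=2b_i$, if there is one. The vector $h_i(f_i\psi)$ then ranges over a subspace of dimension at least $L_i-1$.

Both perturbations belong to $\mathcal N$. Consider (5) for detector $j$. Its first term can be nonzero only if $b_j=2b_i$ and $2b_j=b_i$, which is impossible. Its second term can be nonzero only if $j=i$. For $j=i$, it is nonzero for some choice of $\psi$ and $\chi$, because $R_i$ is invertible and $2(L_i-1)>L_i$. Hence some $\Omega_p(\psi,\chi)$ is a nonzero multiple of the $i$-th basis vector. As $i$ is arbitrary, (C2) follows.

## Appendix B. Derivation of (9) and (10)

On the compact sets considered, $V$ and its derivatives are bounded. We also have $\bar u_\lambda(s)=u_\lambda(\epsilon s)+O(\epsilon)$, and the same estimate holds for the derivatives in $\lambda$.

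The function $a_\lambda(\epsilon s)$ satisfies (8) up to an error $O(\epsilon^2)$. The difference $E(s)=A_\lambda(s)-a_\lambda(\epsilon s)$ therefore obeys

$$\|E(s)\|\le(1+C\epsilon)\|E(s-1)\|+C\epsilon^2,\tag{17}$$

with $E(s)=0$ for $s\le0$. There are $O(1/\epsilon)$ steps, so $E(s)=O(\epsilon)$. By induction, this also keeps the recursion inside the domain of $V$.

Differentiate (8) in $\lambda$ and compare with the variational equation of (6). By the estimate just proved, their coefficients differ by $O(\epsilon)$. Hence $\partial_\lambda E$ also satisfies (17), which completes the proof of (9).

Next, $\partial_s\bar u_\lambda=O(\epsilon)$ and $\partial_s^2\bar u_\lambda=O(\epsilon^2)$. Differentiating (8) once and twice in $s$ gives

$$\|\partial_sA_\lambda(s)\|\le(1+C\epsilon)\|\partial_sA_\lambda(s-1)\|+C\epsilon^2,$$

$$\|\partial_s^2A_\lambda(s)\|\le(1+C\epsilon)\|\partial_s^2A_\lambda(s-1)\|+C\epsilon\big(\|\partial_sA_\lambda(s-1)\|+\epsilon\big)^2 .$$

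The first inequality gives $\partial_sA_\lambda=O(\epsilon)$, and the second then gives $\partial_s^2A_\lambda=O(\epsilon^2)$. Taylor's formula on $[s-1,s]$ yields (10).
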